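# Hidden Restarts and Doubly Exponential Accuracy in Private Outlier-Robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy geodesic gradient descent recovers a subspace from corrupted data at a linear rate when it is restarted with geometrically shrinking step sizes. Existing privacy analyses charge for every restart, so the error they allow with $N$ points is no smaller than $\exp(-O(N^2))$. We show that if only the final subspace is published, then the $(\epsilon,\delta)$-privacy loss is polylogarithmic in the number of restarts. This holds for every dataset, under an explicit condition on the step size schedule. We derive it from the same bound for noisy subgradient descent on arbitrary convex Lipschitz losses, which needs no smoothness, strong convexity or bounded domain. As an application, the method privately recovers the subspace of a stable dataset to error $\exp(-\exp(c(\epsilon N)^{2/9}))$. No analysis through concentrated differential privacy can give these results, since the concentrated privacy loss of the same output grows linearly with the number of restarts.

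## 1 Introduction

*Outlier-robust PCA* seeks a low-dimensional subspace that contains part of a dataset, the rest being arbitrary. Maunu, Yu and Lerman [16] solve this problem privately by adding Gaussian noise to geodesic gradient descent. Each restart with a smaller step size reduces the error by a constant factor, and each one also spends privacy. The budget runs out after $O(\epsilon^2N^2)$ iterations, and their error bound has the form $\exp(-(\epsilon N)^s)$ with $s<2$.

We ask whether the restarts have to be paid for. When the method works, a further restart only adds correct digits to a subspace that no single point can move. Privacy, however, must also hold on datasets where the method fails, or locks on to a subspace in some directions only, or does so for a long time and then loses it. The digits of the output record all of these events. We show that they nevertheless reveal very little.

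### 1.1 Background

Let $\mathcal X=(x_1,\dots,x_N)$ consist of unit vectors in $\mathbb R^D$, and let $1\le r<D$. For $V\in\mathbb R^{D\times r}$ with orthonormal columns, put $P_V=VV^\top$ and $Q_V=I-P_V$. The Grassmannian least absolute deviations problem is to minimize

$$F(V)=\frac1N\sum_{i=1}^N\|Q_Vx_i\|. \tag{GLAD}$$

This is a nonconvex and nonsmooth problem on a manifold of dimension $d=r(D-r)$.

For finite measures, write $\xi\approx_{\epsilon,\delta}\xi'$ if $\xi(O)\le e^\epsilon\xi'(O)+\delta$ and $\xi'(O)\le e^\epsilon\xi(O)+\delta$ for all measurable sets $O$. An algorithm is *$(\epsilon,\delta)$-differentially private* if its output laws satisfy this relation whenever two datasets differ in one point. It is *$\rho$-zCDP* (zero-concentrated differentially private) if their Rényi divergence of every order $\alpha>1$ is at most $\rho\alpha$.

### 1.2 Contributions

Consider $R$ stages of constant step size, with $T$ iterations in total.

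1. For convex Lipschitz losses on $\mathbb R^d$, the last iterate of restarted noisy subgradient descent satisfies the composition bound with $R$ replaced by $O(d\log^4(T/\delta))$ (Theorem 1).
2. The same bound holds for noisy geodesic gradient descent on (GLAD), for every dataset (Theorem 2).
3. On stable datasets, this method privately reaches error $\alpha$ with a sample size polynomial in $\log\log(1/\alpha)$. If the inliers are noisy, it reaches their noise level without being told that level (Corollary 1).
4. Every $\rho$-zCDP algorithm needs $N\gtrsim\sqrt{\log(1/\alpha)/\rho}$ for this task. Thus the two notions of privacy are exponentially far apart for the last iterate of a plain Gaussian-noise gradient method (Theorem 4).

### 1.3 Review of Directly Related Work

Privacy amplification from hiding the iterates began with Feldman et al. [14]. Bounds that stop growing with $T$ are known for smooth strongly convex losses [9, 20], for smooth convex losses on bounded domains [1], and for Hölder continuous gradients on bounded domains [8]. Asoodeh and Diaz [5] treat nonconvex losses through contraction coefficients. Bravo, Flores-Mella and Guzmán [6] extend the shifted divergence method to nonsmooth convex losses, and find that it gives no nontrivial amplification there. For general nonconvex losses, amplification can fail [2].

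The bounded-domain arguments need enough remaining noise to hide a displacement across the domain, and geometrically decaying steps do not supply it. For nonsmooth convex losses with such steps, we know of no earlier bound better than composition.

Geometric step decay is the standard route to linear convergence on sharp problems [11, 17]. Private methods that exploit growth, interpolation or a small effective radius appear in [3, 4, 15]. With noiseless inliers, purpose-built mechanisms can recover a subspace exactly; see Singhal and Steinke [19] and the propose-test-release framework [12]. We do not improve on their sample complexity. Our subject is the privacy of the gradient method itself.

Our proof borrows the principle of paying only for rare events from the sparse vector technique [13] and from target charging [10]. Those tools apply to explicit tests whose outcomes are published. Here the algorithm performs no test, and its hidden state persists between stages. We also use a coupling estimate from [6], a time-shift argument in the spirit of the zero–two law [18], and a volume potential as in cutting plane methods.

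### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the total variation norm of a signed measure. The symbols $\mathrm{TV}$ and $\mathrm{KL}$ denote total variation distance and relative entropy. The distance between subspaces is $\operatorname{dist}(L,L')=\|P_L-P_{L'}\|_F/\sqrt2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $0<\delta\le1/2$ and $\Lambda=\log(T/\delta)$.

## 2 Restarted Noisy Gradient Methods

### 2.1 The Iterations

The Riemannian gradient of (GLAD) is

$$\nabla F(V)=-\frac1N\sum_{i=1}^N\frac{Q_Vx_ix_i^\top V}{\|Q_Vx_i\|},$$

where terms with a zero denominator are omitted. The method of [16] is

$$V_{k+1}=\operatorname{polar}\big(V_k-\eta_k(\nabla F(V_k)+B_k)\big). \tag{NGGD}$$

Here $B_k$ has independent $N(0,\sigma^2)$ entries, and $\operatorname{polar}$ returns the nearest matrix with orthonormal columns. Let $L_k$ be the span of $V_k$. We publish only $L_T$.

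For the Euclidean analogue, let each $f(\cdot\,;x)$ be convex and $1$-Lipschitz on $\mathbb R^d$, with a fixed Borel subgradient selection $g(\cdot\,;x)$. With $g=N^{-1}\sum_ig(\cdot\,;x_i)$ and independent $Z_k\sim N(0,I)$, the iteration is

$$w_{k+1}=w_k-\eta_k\big(g(w_k)+\sigma Z_k\big). \tag{NSD}$$

In both cases the starting point does not depend on the data. One may instead compute it with another private algorithm and add the privacy parameters.

### 2.2 The Restart Schedule

There are $R$ stages of $n$ steps, so $T=Rn$. In stage $l=0,\dots,R-1$, the step size is $\eta\lambda^{-l}$. Put

$$\tau=\frac n{\sigma^2},\qquad \mu=\frac{2\sqrt\tau}{N}.$$

One stage is $(\mu^2/2)$-zCDP. Composition therefore gives a privacy loss of order $\mu\sqrt{R\log(1/\delta)}$, when this is at most $1$.

We call the schedule *admissible* if, for a sufficiently large absolute constant $C_0$,

$$\sigma^2\ge\max\{2d,\log n\},\qquad \tau\ge C_0,\qquad \lambda^4\ge d^2\tau^3. \tag{1}$$

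The last condition asks for long stages separated by large drops in the step size. It is compatible with linear convergence, which needs $\tau/\lambda$ to be large. For any large integer $m\ge2d$, the choice

$$\sigma^2=m,\qquad n=d^2m^5,\qquad \lambda=d^2m^3 \tag{2}$$

is admissible and has $\tau/\lambda=m$.

## 3 Theory

We first state the privacy theorems and then a convergence theorem for the same schedules. All proofs are in the Supplementary Material.

### 3.1 Privacy for Convex Losses

**Theorem 1.** *Run (NSD) with an admissible schedule and any $\eta>0$. Then $w_T$ is $(\epsilon,\delta)$-differentially private with*

$$\epsilon=C\mu\,\Lambda^2\sqrt{d\log(1/\delta)}, \tag{3}$$

*provided that this number is at most $1$.*

The proof follows the convex hull of the subgradients that the iterates can still reach. After a slight thickening, this set can lose a quarter of its volume only $O(d\Lambda)$ times.

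Between two such losses, the space splits into two parts. In the first, the gradient is almost constant, so the motion is a random walk whose drift needs to be hidden only once. In the second, monotonicity of the subgradient confines the iterate to a small set. We show that a confined iterate forgets its past. The time and place of its escape then cost only as much privacy as a few stages, however long the confinement lasts.

### 3.2 Privacy of NGGD

**Theorem 2.** *Run (NGGD) with $\eta\le1$ and a schedule that is admissible for $d=r(D-r)$. Then $L_T$ is $(\epsilon,\delta)$-differentially private with $\epsilon$ of the form (3), provided that this number is at most $1$.*

No inlier model is assumed here. After $O(\Lambda)$ stages, the remaining iterates lie in a tiny chart. In that chart, (NGGD) is statistically indistinguishable from (NSD) for a convex regression loss.

### 3.3 Linear Convergence

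Suppose that $\mathcal X=\mathcal X_{\rm in}\cup\mathcal X_{\rm out}$, and that each inlier $x$ is a perturbation of a unit vector $\bar x$ in an $r$-dimensional subspace $L_\star$. The noise level is $\nu=N^{-1}\sum_{\mathcal X_{\rm in}}\|x-\bar x\|$.

For $0<\gamma<1$, the *stability statistic* of [16, 17] is $\mathcal S_\gamma=\gamma\mathcal P-\mathcal A$, where

$$\mathcal P=\min_{u\in L_\star,\ \|u\|=1}\frac1N\sum_{\mathcal X_{\rm in}}\langle u,\bar x\rangle^2,\qquad \mathcal A=\sup_V\Big\|\frac1N\sum_{\mathcal X_{\rm out}}\frac{Q_Vxx^\top V}{\|Q_Vx\|}\Big\|_{\rm op}.$$

Put $\Delta=\sqrt{1-\gamma^2}$. We assume that, for a known number $S$,

$$0<S\le\gamma\mathcal S_\gamma,\qquad \nu\le S\Delta/24,\qquad \operatorname{dist}(L_0,L_\star)\le\Delta/2. \tag{4}$$

The next theorem adapts the drift argument of [16, 17] to our schedules and to noisy inliers.

**Theorem 3.** *Assume (4). Run (NGGD) with an admissible schedule such that $\eta=2\Delta/(Sn)$ and $\tau/\lambda\ge C(Dr+\Lambda)/S^2$. With probability at least $1-\delta$,*

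$$\operatorname{dist}(L_T,L_\star)\le\max\Big\{\frac\Delta2\lambda^{-R},\ \frac{36\nu}S\Big\}.$$

## 4 Application: Private Subspace Recovery

### 4.1 Doubly Exponential Approximation

Both the privacy loss and the required stage length now depend on $R$ only through $\log R$.

**Corollary 1.** *Let $0<\epsilon,S\le1$ and $0<\alpha\le1/e$, and put*

$$t=Dr+\log\frac1{S\delta}+\log\log\frac1\alpha.$$

*Run (NGGD) with the schedule (2), where $m=\lceil C_1t/S^2\rceil$ for a large absolute constant $C_1$. Take $R=\lceil\log(1/\alpha)\rceil$ and $\eta=2\Delta/(Sn)$. If*

$$N\ge\frac{C\,d^{3/2}\,t^{9/2}}{\epsilon S^4},$$

*then $L_T$ is $(\epsilon,\delta)$-differentially private. On datasets that satisfy (4), its error is at most $\max\{\alpha,36\nu/S\}$ with probability at least $1-\delta$.*

Fix $D,r,S,\epsilon$, and take $\nu=0$ and $\delta=N^{-2}$. For large $N$, the corollary gives

$$\operatorname{dist}(L_T,L_\star)\le\exp\big(-\exp(c'(\epsilon N)^{2/9})\big),$$

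where $c'>0$ depends only on $D,r,S$. The number of iterations is $d^2m^5\lceil\log(1/\alpha)\rceil$, which is nearly linear in the number of digits requested.

### 4.2 Comparing Approximate and Concentrated Privacy

The following instance of the packing argument of Bun and Steinke [7] shows why the exponent $2$ was a barrier.

**Theorem 4.** *Let $\mathcal X$ satisfy (4) with $\nu=0$ and $L_\star=L_0$. Suppose that a $\rho$-zCDP algorithm has error at most $\alpha\le1/6$, with probability at least $1/2$, on every rotated copy of $\mathcal X$ whose subspace is within $\Delta/2$ of $L_0$. Then*

$$\rho\ge\frac1{2N^2}\log\frac{\Delta}{24\alpha}.$$

In the setting of Theorem 3, the zCDP parameter of $L_T$ is therefore at least $(R\log\lambda-\log12)/(2N^2)$. Composition bounds it above by $2R\tau/N^2$. So the concentrated loss is linear in $R$, while the approximate loss is polylogarithmic in $R$. In particular, no Rényi bound proportional to the order can yield Theorem 2.

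## 5 Conclusion

When only the last iterate is published, almost all restarts of a noisy gradient method are free. This holds for every convex Lipschitz loss and for the nonconvex problem (GLAD). It improves the private accuracy of (NGGD) from exponential to doubly exponential in a power of the sample size.

The results have several limitations. Condition (1) requires a large ratio $\lambda$, so the halving schedule with equal stage lengths is not covered. We treat full gradients only, since minibatch noise depends on the data even in directions where the full gradient is constant. The analysis assumes exact arithmetic, the constants are large, and we report no experiments. Recovery is local, as in [16]. Finally, we do not claim that the exponent $2/9$ or the logarithmic factors in (3) are optimal.

## References

1. J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. arXiv:2205.13710.
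2. M. S. M. S. Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496.
3. H. Asi, K. Chadha, G. Cheng and J. Duchi. Private optimization in the interpolation regime: faster rates and hardness results. arXiv:2210.17070.
4. H. Asi, D. Levy and J. Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS, 2021.
5. S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903.
6. M. Bravo, J. P. Flores-Mella and C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134.
7. M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
8. E. Chien and P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068.
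9. R. Chourasia, J. Ye and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. arXiv:2102.05855.
10. E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. arXiv:2302.11044.
11. D. Davis, D. Drusvyatskiy and V. Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv:1907.09547.
12. C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.
13. C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
14. V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. arXiv:1808.06651.
15. M. Haghifam, T. Steinke and J. Ullman. Private geometric median. arXiv:2406.07407.
16. T. Maunu, C. Yu and G. Lerman. Stochastic and private nonconvex outlier-robust PCA. arXiv:2203.09276.
17. T. Maunu, T. Zhang and G. Lerman. A well-tempered landscape for non-convex robust subspace recovery. JMLR, 2019.
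18. D. Ornstein and L. Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. Ann. Math. Statist., 1970.
19. V. Singhal and T. Steinke. Privately learning subspaces. arXiv:2106.00001.
20. J. Ye and R. Shokri. Differentially private learning needs hidden state (or much faster convergence). arXiv:2203.05363.

# Supplementary Material

## A Privacy for Convex Losses

### A.1 Preliminaries

Fix two neighboring datasets, with average subgradients $g^0$ and $g^1$. We use only that $\|g^i\|\le1$, that $\|g^0-g^1\|\le2/N$, and that each $g^i$ is *monotone*:

$$\langle g^i(y)-g^i(y'),y-y'\rangle\ge0.$$

Write $w^{(l)}=w_{ln}$ for the iterate at the start of stage $l$, and set

$$h_l=n\eta\lambda^{-l},\qquad H_l=\sum_{j=l}^\infty h_j\le2h_l,\qquad \Omega=(T/\delta)^{10},\qquad \zeta=\Omega^{-5}.$$

The total noise in stage $l$ has law $N(0,h_l^2\tau^{-1}I)$. By (1), $d$, $\sigma^2$, $n$ and $R$ are at most $T$, and $T$ exceeds any absolute constant that we need. Let $\mathcal B_l(y)$ be the open ball with center $y$ and radius $\Omega h_l$.

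We use the following standard facts.

**(F1) Gaussian composition [7].** Let two processes have the same start and Gaussian transitions with the same isotropic covariances. Suppose that, given the same past, their means at step $k$ differ by at most $s_k$ standard deviations. Put $s^2=\sum s_k^2$. For every $\beta\in(0,1)$, their path laws satisfy $\approx_{\epsilon,\beta}$ with $\epsilon=s^2/2+s\sqrt{2\log(1/\beta)}$.

**(F2) Composition [13].** Under adaptive composition, the parameters of $\approx$ add. Moreover, for every $\delta'\in(0,1)$, a composition of $q$ pairs of kernels that satisfy $\approx_{\epsilon_0,\delta_0}$ satisfies $\approx_{\epsilon,\,q\delta_0+\delta'}$ with

$$\epsilon=\epsilon_0\sqrt{2q\log(1/\delta')}+q\epsilon_0(e^{\epsilon_0}-1).$$

**(F3) Stepwise coupling.** For two processes with the same start, the TV distance between the path laws is at most the expected sum of the TV distances between their transitions. The expectation may be taken under either process.

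**(F4) Movement.** Replace $g(w_k)$ in (NSD) by any function of the past with norm at most $2$. Let $\mathcal G$ be the event that $\|w_k-w^{(l)}\|\le\Omega h_l/10$ for all $l<R$ and $ln\le k\le T$. The drift contributes at most $4h_l$ to this distance. Doob's inequality for the noise therefore gives $\Pr(\mathcal G^c)\le CRd\,\Omega^{-2}$.

### A.2 Two Copies Meet or Separate

In this subsection, a *drift* is a Borel monotone map of norm at most $1$ on a Euclidean space of dimension at most $d$.

**Lemma 1.** *Run stage $l$ of (NSD) from two points with the same drift. The runs can be coupled so that, with probability at least an absolute constant $c_0>0$, their endpoints are either equal or more than $5h_{l+1}$ apart.*

*Proof.* Let $\bar\eta=h_l/n$ be the step size.

**Shifting time.** First run the two copies independently. Together they form a time-homogeneous chain $(y_k)$ in dimension at most $2d$, whose drift has norm at most $\sqrt2$. From a given point, let $P^k$ be its $k$-step density, and let $\varphi_k$ be the $k$-step density with zero drift. Put

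$$p=\lceil\sigma^2\rceil,\qquad p'=\lfloor p/(2d)\rfloor\ge p/(4d).$$

Comparing the two Gaussian densities gives $\varphi_{p-p'}\le(1-1/(2d))^{-d}\varphi_p\le2\varphi_p$. For $k\le p$ and $a\in\{-2,4\}$, Jensen's inequality for the likelihood ratio of paths gives

$$\int(P^k/\varphi_k)^a\varphi_k\le e^{a(a-1)k/\sigma^2}\le C.$$

By Cauchy–Schwarz,

$$\int\frac{(P^{p-p'})^2}{P^p}\le2\left(\int\Big(\frac{P^{p-p'}}{\varphi_{p-p'}}\Big)^4\varphi_{p-p'}\right)^{1/2}\left(2\int\Big(\frac{\varphi_p}{P^p}\Big)^2\varphi_p\right)^{1/2}\le C.$$

Since $\mathrm{KL}\le\chi^2$, it follows that for $\theta\in[0,1]$ and every starting point,

$$\mathrm{KL}\big((1-\theta)P^p+\theta P^{p-p'}\,\big\|\,P^p\big)\le C\theta^2.$$

The stage contains $q=\lfloor n/p\rfloor\ge\tau/4$ runs of $p$ steps. Replace each run by this mixture, with $\theta=c/\sqrt q$. The endpoint then has the law of $y_{n-U}$, where $U=p'\cdot\mathrm{Bin}(q,\theta)$ is independent of the chain. For small $c$, the chain rule and Pinsker's inequality give $\mathrm{TV}(y_{n-U},y_n)\le1/8$. Since $\tau\ge C_0$, Chebyshev's inequality gives, with probability at least $7/8$,

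$$U\ge U_0:=p'q\theta/2\ge c\sigma^2\sqrt\tau/d.$$

If the independent copies end more than $5h_{l+1}$ apart with probability at least $1/2$, we are done. Otherwise, there is a deterministic $s\in[U_0,n]$ such that, at time $n-s$, they are within $5h_{l+1}$ of each other with probability at least $1/2-1/8-1/8=1/4$.

**Meeting.** Take two points at distance at most $5h_{l+1}$, with $s$ steps remaining. As in [6], drive them with the same noise and steer the second toward the first. With $j$ steps remaining, let $v_j$ be their difference, and let $\tilde v_j$ be their difference after the gradient step. Monotonicity gives $\|\tilde v_j\|^2\le\|v_j\|^2+4\bar\eta^2$.

Shift the second copy by $-\tilde v_j/j$. Then $v_{j-1}=(1-1/j)\tilde v_j$, and $v_0=0$. We have

$$\frac{\|\tilde v_j\|^2}{j^2}+\frac{\|v_{j-1}\|^2}{j-1}=\frac{\|\tilde v_j\|^2}{j}\le\frac{\|v_j\|^2+4\bar\eta^2}{j},$$

where the second term is zero for $j=1$. The steered copy ends where the first copy does. So the chain rule bounds the relative entropy between the two unsteered endpoints by

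$$\sum_{j=1}^s\frac{\mathbb E\|\tilde v_j\|^2}{2\sigma^2\bar\eta^2j^2}\le\frac{25\sigma^2\tau^2}{2\lambda^2s}+\frac{2(1+\log n)}{\sigma^2}\le C\frac{d\tau^{3/2}}{\lambda^2}+4\le C.$$

The last two steps use $s\ge U_0$ and (1). The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ shows that a maximal coupling makes the endpoints equal with probability at least $e^{-C}/2$. ∎

**Lemma 2.** *There is an integer $b=O(\Lambda)$ with the following property. Run stages $l-b,\dots,l-1$ from two initial laws, using one drift per stage, the same for both runs. The endpoints $z,z'$ can be coupled so that*

$$\Pr\big(0<\|z-z'\|\le2\Omega^6h_l\big)\le1/12.$$

*Proof.* Apply Lemma 1 in successive stages until one of its two outcomes occurs, and afterwards use the same noise for both copies. An outcome occurs within an absolute number of stages with probability at least $11/12$.

Equal copies stay equal. Copies more than $5h_j$ apart at the start of stage $j$ stay more than $5h_j-2H_j\ge h_j$ apart. Finally, $h_j\ge2\Omega^6h_l$ once $l-j\ge\log_2(2\Omega^6)$. ∎

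### A.3 The Privacy of an Exit

The next lemma is a sparse vector argument for a chain whose state stays hidden.

For $i\in\{0,1\}$, let $(z_j)_{0\le j\le J}$ be a Markov chain with kernels $P^i_j$. Both chains have the same deterministic start. Given Borel sets $A_1,\dots,A_J$, define the killed kernels and survival probabilities

$$\bar P^i_j(z,O)=P^i_j(z,O\cap A_j),\qquad s^i_j={\Pr}^i(z_1\in A_1,\dots,z_j\in A_j).$$

Let $j^*$ be the first $j$ with $\min_is^i_j<11/12$, or $J$ if there is none. Let $\iota$ be the first $j\ge1$ such that $z_j\notin A_j$ or $j=j^*$.

**Lemma 3.** *Let $M\ge4$ be an integer, $\beta=2^{-M}$ and $\epsilon\le1/10$. Assume the following.*

*(a) From any common state at any time, the joint laws of up to $2M$ subsequent states of the two chains satisfy $\approx_{\epsilon,\beta}$.*

*(b) For all $i,j$ and all probability measures $\xi,\xi'$,*

$$\|(\xi\bar P^i_j-\xi'\bar P^i_j)_+\|\le1-\|\xi'\bar P^i_j\|+\tfrac1{12}.$$

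*Then the two laws of $(\iota,z_\iota)$ satisfy $\approx_{C\epsilon,\,CJ^2\beta}$.*

*Proof.* For $j<j^*$, let $\pi^i_j$ be the law of $z_j$ conditioned on survival through time $j$. The hazards $p^i_j=1-s^i_j/s^i_{j-1}$ are at most $1/12$, and $\pi^i_{j-1}\bar P^i_j=(1-p^i_j)\pi^i_j$.

**Forgetting.** Fix $i$ and omit it from the notation. We claim that, for $j+2<j^*$ and every finite signed measure $\xi$,

$$\xi\bar P_{j+1}\bar P_{j+2}=a\,\pi_{j+2}+\xi'\quad\text{for some }a\in\mathbb R,\text{ with }\|\xi'\|\le\|\xi\|/2. \tag{5}$$

By the Jordan decomposition, it suffices to treat a probability measure $\xi$. Applying (b) to $\xi$ and $\pi_j$ gives

$$\xi\bar P_{j+1}=\xi_1+\xi_2,\qquad 0\le\xi_1\le\pi_{j+1},\qquad \|\xi_2\|\le1/6.$$

Since $\xi_1\le\pi_{j+1}$, the next step kills at most $1/12$ of mass from $\xi_1$. If $\xi_1\ne0$, apply (b) to $\xi_1/\|\xi_1\|$ and $\pi_{j+1}$ in both orders. This gives

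$$\big\|\xi_1\bar P_{j+2}-\|\xi_1\|\,\pi_{j+1}\bar P_{j+2}\big\|\le1/6+1/6.$$

Adding the contribution of $\xi_2$ proves (5).

**Comparing the conditional laws.** Fix $j<j^*$ and put $j'=\max\{j-2M,0\}$. Define

$$\xi^i=\pi^1_{j'}\bar P^i_{j'+1}\cdots\bar P^i_j,\qquad a_i=\|\xi^i\|.$$

Then $\xi^1=a_1\pi^1_j$ with $a_1\ge11/12$. By (a), $\xi^0\approx_{\epsilon,\beta}\xi^1$, and in particular $a_0\ge1/2$.

If $j'=0$, then $\xi^0=a_0\pi^0_j$. Otherwise, $M$ applications of (5) show that $\xi^0$ is within $\beta$ of a multiple of $\pi^0_j$. Comparing total masses gives $\|\xi^0-a_0\pi^0_j\|\le2\beta$ in both cases. Hence $a_0\pi^0_j\approx_{\epsilon,C\beta}a_1\pi^1_j$. Also $a_0\le e^\epsilon a_1+\beta$ and $a_1\le e^\epsilon a_0+\beta$. Dividing by the masses yields $\pi^0_j\approx_{2\epsilon,C\beta}\pi^1_j$.

One more application of (a) gives

$$\pi^0_{j-1}P^0_j\approx_{3\epsilon,C\beta}\pi^1_{j-1}P^1_j\qquad(1\le j\le j^*). \tag{6}$$

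**Comparing the survival probabilities.** Evaluating (6) on $A_j^c$ gives

$$|p^0_j-p^1_j|\le C\epsilon(p^0_j+p^1_j)+C\beta.$$

Moreover, $\sum_{j<j^*}p^i_j\le\log(12/11)$. Thus $|\log(s^0_j/s^1_j)|\le C\epsilon+CJ\beta$ for all $j<j^*$. Together with (6), this gives

$$s^0_{j-1}\pi^0_{j-1}P^0_j\approx_{C\epsilon,\,CJ\beta}s^1_{j-1}\pi^1_{j-1}P^1_j\qquad(1\le j\le j^*).$$

These measures, restricted to $A_j^c$ when $j<j^*$, are the laws of $z_\iota$ on the event $\{\iota=j\}$. Summing over $j$ finishes the proof. ∎

### A.4 The Volume of the Reachable Subgradients

For an open ball $\mathcal B$, let $K^i(\mathcal B)$ be the closed convex hull of $g^i(\mathcal B)$, plus the closed ball of radius $\zeta$ about the origin. Define

$$\Psi(\mathcal B)=\log\operatorname{vol}K^0(\mathcal B)+\log\operatorname{vol}K^1(\mathcal B).$$

This potential is monotone under inclusion. Its values lie in an interval of length $2d\log(2/\zeta)=O(d\Lambda)$.

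**Lemma 4.** *For every open ball $\mathcal B$, there is a subspace $E$ with the following properties.*

*(a) For $y,y'\in\mathcal B$ and $i\in\{0,1\}$, we have $\|\Pi_E(g^i(y)-g^i(y'))\|\le8d^{3/2}\zeta$, where $\Pi_E$ is the orthogonal projection onto $E$.*

*(b) For every $l$ and $a\in E$, the set*

$$A(l,a)=\big\{z\in E^\perp:\ \mathcal B_l(a+z)\subset\mathcal B,\ \ \Psi(\mathcal B_l(a+z))\ge\Psi(\mathcal B)-\log\tfrac43\big\}$$

*has diameter at most $2\Omega^6h_l$.*

*Proof.* Define the width

$$\operatorname{wd}(v)=\max_i\ \max_{p,p'\in K^i(\mathcal B)}\langle p-p',v\rangle,$$

which is a norm in $v$. Choose orthonormal vectors of width at most $8d\zeta$ for as long as possible, and let $E$ be their span. Then $\operatorname{wd}(v)\le8d^{3/2}\zeta\|v\|$ on $E$, which proves (a). For nonzero $v\in E^\perp$, we have $\operatorname{wd}(v)>8d\zeta\|v\|$.

Take distinct $z,z'\in A(l,a)$ and put $v=z-z'$. Fix $i$, and write

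$$K=K^i(\mathcal B_l(a+z)),\qquad K'=K^i(\mathcal B_l(a+z')).$$

Each of these sets occupies at least $3/4$ of the volume of $K^i(\mathcal B)$. So their intersection occupies at least half of it.

For $y\in\mathcal B_l(a+z)$ and $y'\in\mathcal B_l(a+z')$, monotonicity gives $\langle g^i(y)-g^i(y'),v\rangle\ge-4\Omega h_l$. It follows that

$$\langle p-p',v\rangle\ge-4\Omega h_l-2\zeta\|v\|\qquad(p\in K,\ p'\in K').$$

Thus $\langle\cdot,v\rangle$ varies by at most $4\Omega h_l+2\zeta\|v\|$ on $K\cap K'$.

A convex body contains the two cones joining any section to its extreme points in the normal direction. Its volume is therefore at least $1/d$ times its width times the area of its largest section. Consequently, a slab that contains half of its volume has at least $1/(2d)$ of its width. Applying this for both values of $i$ gives

$$8d\zeta\|v\|<\operatorname{wd}(v)\le8d\,\Omega h_l+4d\zeta\|v\|.$$

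Hence $\|v\|<2\Omega h_l/\zeta=2\Omega^6h_l$. ∎

The potential and the widths are lower semicontinuous in the center of the ball. The sets above are therefore Borel, and $E$ can be selected measurably.

### A.5 Proof of Theorem 1

We construct a surrogate process for each $i\in\{0,1\}$. It is only a device for the proof, so its definition may use both $g^0$ and $g^1$. Take $b$ from Lemma 2, and put $M=\lceil2\log_2\Omega\rceil$.

**Constructing the surrogate.** The process runs in *phases*. A phase begins at a stage $l_{\rm s}$ if at least $b+2$ stages remain. Otherwise, the process finishes using (NSD).

At the beginning of a phase, apply Lemma 4 to $\mathcal B=\mathcal B_{l_{\rm s}}(w^{(l_{\rm s})})$. Write $w=u+z$ with $u\in E$ and $z\in E^\perp$, and put $c^i=\Pi_Eg^i(w^{(l_{\rm s})})$. Define *anchors* by

$$a_{l_{\rm s}}=u^{(l_{\rm s})},\qquad a_l=u^{(l)}-H_lc^i\quad(l>l_{\rm s}).$$

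During stage $l$ of the phase, replace $g^i(w_k)$ by

$$\hat g_k=c^i+\Pi_{E^\perp}g^i(a_l+z_k).$$

Since $H_l-H_{l+1}=h_l$, the anchors after the first stage form a centered Gaussian random walk. Its increments have the same law for both values of $i$, and they are independent of the noise in $E^\perp$.

Let $l_j=l_{\rm s}+1+jb$ for $0\le j\le J$, where $J\ge1$ is the largest index with $l_J<R$. Given $z^{(l_0)}$ and the anchors, the points $z^{(l_j)}$ form a Markov chain. Put $A_j=A(l_j,a_{l_j})$, define $\iota$ as in Section A.3, and let $\ell=l_\iota$. Whether $\iota\le j$ is determined by the path up to the start of stage $l_j$.

The phase continues through stage $\ell$. Its output is $(\ell+1,w^{(\ell+1)})$, which is where the next phase begins.

**The surrogate is close to (NSD).** Fix $i$ and omit it from the notation. On the first step of a phase, and outside the phases, the surrogate uses the true subgradient. Consider any other step $k$, lying in stage $l$.

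Put $y=a_l+z_k$ and $t=h_l\Omega^{-2}$, and let $v$ belong to an orthonormal basis of $E^\perp$. On the event $\mathcal G$ of (F4), the points $y$, $w_k$ and $w_k\pm tv$ lie in $\mathcal B$. Also, $y-w_k$ belongs to $E$ and has norm at most $\Omega h_l$.

Lemma 4(a) bounds the $E$-component of $\hat g_k-g(w_k)$ by $8d^{3/2}\zeta$. Combining the same lemma with monotonicity between $y$ and $w_k\pm tv$ gives

$$\langle g(w_k-tv),v\rangle-8d^{3/2}\Omega^{-2}\le\langle g(y),v\rangle\le\langle g(w_k+tv),v\rangle+8d^{3/2}\Omega^{-2}.$$

By monotonicity, $\langle g(w_k),v\rangle$ lies between $\langle g(w_k-tv),v\rangle$ and $\langle g(w_k+tv),v\rangle$. Thus, on $\mathcal G$,

$$|\langle g(y)-g(w_k),v\rangle|\le\langle g(w_k+tv)-g(w_k-tv),v\rangle+8d^{3/2}\Omega^{-2}.$$

The inner product on the right is always nonnegative. Given the path up to $w_{k-1}$, the vector $v$ is fixed, and $w_k$ is Gaussian with standard deviation at least $h_l/n$. The laws of $w_k\pm tv$ are therefore within TV distance $tn/h_l$. So this inner product has expectation at most $2n\Omega^{-2}$.

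Sum over $v$ and $k$, and use (F4) for the complement of $\mathcal G$. By (F3), the TV distance between the surrogate and (NSD) is at most

$$\sum_k\sigma^{-1}\,\mathbb E\|\hat g_k-g(w_k)\|\le CT^4\Omega^{-2}\le\Omega^{-1}. \tag{7}$$

**Each phase is private.** Fix the stage and point at which a phase begins. Then $E$ is the same for both values of $i$, and $\|c^0-c^1\|\le2/N$. We split the phase into three parts.

1. The first stage produces $(a_{l_0},z^{(l_0)})$. The anchor is Gaussian with mean $u^{(l_{\rm s})}-H_{l_{\rm s}}c^i$ and standard deviation $h_{l_{\rm s}}/\sqrt\tau$. The two means differ by at most $2\mu$ standard deviations. The drifts of $z$ differ by at most $2/N$. So (F1) applies with $s\le3\mu$.

2. The middle stages produce $(\ell,a_\ell,z^{(\ell)})$. Sample the anchors in advance and condition on them. Their law does not depend on $i$, and those after stage $\ell$ are discarded. In each stage, the maps $z\mapsto\Pi_{E^\perp}g^i(a_l+z)$ are drifts in the sense of Section A.2, and they differ by at most $2/N$.

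   By (F1), hypothesis (a) of Lemma 3 holds with privacy parameter $O(\mu M\sqrt b)=O(\mu\Lambda^{3/2})$. For hypothesis (b), couple the chains from $\xi$ and $\xi'$ by Lemma 2. By Lemma 4(b), the endpoints are distinct and both in $A_j$ with probability at most $1/12$. Hence, for $O\subset A_j$,

   $$\Pr(z\in O)\le\Pr(z'\in O)+\Pr(z'\notin A_j)+1/12,$$

   which is (b). So Lemma 3 applies.

3. The last stage produces $w^{(\ell+1)}$. Given $(\ell,a_\ell,z^{(\ell)})$, its $E$-component is Gaussian with mean $a_\ell+H_{\ell+1}c^i$ and standard deviation $h_\ell/\sqrt\tau$. Again (F1) applies with $s\le3\mu$.

Use $\beta=\Omega^{-2}$ in the first and last parts. By (F2), the two laws of the output of a phase satisfy $\approx_{\epsilon_0,\Omega^{-1}}$, where

$$\epsilon_0=O(\mu\Lambda^{3/2}).$$

The same bound holds for the at most $b+1$ stages left after the last phase. All these privacy parameters are below $1/10$ when the constant in (3) is large enough.

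**There are few phases.** Call a phase *successful* if $z^{(\ell)}\notin A_\iota$, and *final* if $\iota=J$. No phase follows a final one.

Condition on $z^{(l_0)}$ and the anchors. If $j^*=J$, the phase is certainly successful or final. If $j^*<J$, it is successful with probability more than $1/12$ for one value of $i$. By Lemma 3, it is then successful with probability at least $1/40$ for both values.

On $\mathcal G$, we have

$$\mathcal B_{\ell+1}(w^{(\ell+1)})\subset\mathcal B_\ell(a_\ell+z^{(\ell)})\subset\mathcal B.$$

So the potential of the starting ball never increases from one phase to the next, and it drops by at least $\log(4/3)$ after a successful phase. On $\mathcal G$, there are therefore $O(d\Lambda)$ successful phases. By Azuma's inequality and (F4), there is a $q=O(d\Lambda)$ such that more than $q$ phases occur with probability at most $2\Omega^{-1}$.

**Conclusion.** Abort the surrogate if it would begin phase $q+1$. By (7), its output is within TV distance $3\Omega^{-1}$ of $w_T$. It is an adaptive composition of at most $q+1$ pairs of kernels that satisfy $\approx_{\epsilon_0,\Omega^{-1}}$.

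Apply (F2) with $\delta'=\delta/2$. The resulting privacy parameter is

$$O\big(\epsilon_0\sqrt{q\log(1/\delta)}+q\epsilon_0^2\big)=O\big(\mu\Lambda^2\sqrt{d\log(1/\delta)}\big).$$

The additive term, including the TV errors, is at most $\delta/2+(q+C)\Omega^{-1}\le\delta$. ∎

## B NGGD Proofs

### B.1 Proof of Theorem 2

Keep $h_l$ and $\Omega$ from Section A.1. Put $\omega=\Omega^{-1}$ and $l_1=\lceil\log_2(n\Omega^2)\rceil=O(\Lambda)$, so that $h_{l_1}\le\omega^2$.

The gradient has Frobenius sensitivity at most $2/N$. By (F1), publishing the first $\min\{l_1,R\}$ stages costs $\big(O(\mu\sqrt{\Lambda\log(1/\delta)}),\delta/4\big)$. If $R\le l_1$, we are done. Otherwise, condition on these stages, and choose coordinates in which $L_{l_1n}$ is spanned by the first $r$ coordinate vectors.

The law of $L_{k+1}$ depends on $V_k$ only through $L_k$, because $\nabla F(VO)=\nabla F(V)O$ for orthogonal $O$ and the noise is rotation invariant. We may therefore represent a subspace by $W\in\mathbb R^{(D-r)\times r}$, using the basis

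$$V=\begin{pmatrix}I\\W\end{pmatrix}(I+W^\top W)^{-1/2}.$$

Split $x=(x',x'')$ accordingly. The loss $f(W;x)=\|Wx'-x''\|$ is convex and $1$-Lipschitz in the Frobenius norm. Its average has the subgradient

$$g(W)=\frac1N\sum_x\frac{(Wx'-x'')x'^\top}{\|Wx'-x''\|},$$

where terms with a zero denominator are omitted.

Suppose that $\|W\|_F\le\omega$ and $\eta_k\le\omega$. Let $Y=V-\eta_k(\nabla F(V)+B_k)$, and use primes for the upper and lower blocks of $Y$ and $B_k$. The next iterate is $W^+=Y''(Y')^{-1}$. Since $(-W,I)V=0$,

$$W^+=W-\eta_k\big[(-W,I)\nabla F(V)-WB_k'+B_k''\big](Y')^{-1}.$$

Direct calculation gives

$$(-W,I)\nabla F(V)=\frac1N\sum_x\frac{(Wx'-x'')x^\top V}{\|(I+WW^\top)^{-1/2}(Wx'-x'')\|}=g(W)+O(\omega).$$

The error is in Frobenius norm. It is uniform in the data, however small the residuals are.

Condition on $B_k'$, and put $\vartheta=\omega(1+\|B'_k\|_F)$. If $\vartheta\le c$, then $\|(Y')^{-1}-I\|_{\rm op}\le C\vartheta$. In that case $W^+$ is Gaussian, its mean is within $C\eta_k\vartheta$ of $W-\eta_kg(W)$, and its covariance has eigenvalues $\eta_k^2\sigma^2(1+O(\vartheta))$.

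The formula for Gaussian relative entropy and Pinsker's inequality bound its TV distance from a step of (NSD) by $C\sqrt d\,\vartheta$. This bound is trivial when $\vartheta>c$. Averaging over $B'_k$ gives $C\sqrt d\,\omega(1+\sigma r)$.

By (F4), the process (NSD) started at $W=0$ in stage $l_1$ stays in $\|W\|_F\le\omega$ except with probability $\Omega^{-1}$. So (F3) bounds the TV distance between the remaining parts of the two processes by $CT^3\Omega^{-1}\le\delta/20$. Apply Theorem 1 to (NSD) with $\delta/4$, and compose with the first $l_1$ stages. ∎

### B.2 Proof of Theorem 3

Write $P_\star$ for the projection onto $L_\star$, and $Q_\star=I-P_\star$. Put

$$e(V)=\|Q_\star V\|_F=\operatorname{dist}(\operatorname{span}V,L_\star),\qquad \Gamma(V)=Q_VQ_\star V=-Q_VP_\star V.$$

Then $\Gamma$ is the gradient of $e^2/2$, and $\|\Gamma\|_F\le e$.

**The drift inequality.** We show that

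$$\langle\nabla F(V),\Gamma(V)\rangle\ge S\,e(V)-3\nu\qquad\text{whenever }e(V)\le\Delta. \tag{8}$$

A point $x$ contributes $\phi(x)/N$ to the left side, where

$$\phi(x)=\Big\langle\frac{Q_Vx}{\|Q_Vx\|},\,Q_VP_\star P_Vx\Big\rangle$$

and $0/0=0$. Let $s_j$ and $c_j$ be the sines and cosines of the principal angles, so that $c_j\ge\gamma$. Expand $\bar x=\sum_jb_ju_j$ in the principal vectors of $L_\star$. Since $\sum b_j^2=1$,

$$\phi(\bar x)=\frac{\sum b_j^2s_j^2c_j^2}{(\sum b_j^2s_j^2)^{1/2}}\ge\gamma\Big(\sum b_j^2s_j^2c_j^2\Big)^{1/2}\ge\gamma\sum b_j^2s_jc_j.$$

Next, $\|Q_VP_\star P_V\bar x\|\le\|Q_V\bar x\|$. Combined with the elementary inequality $\|q\|\cdot\big\|p/\|p\|-q/\|q\|\big\|\le2\|p-q\|$, this gives $|\phi(x)-\phi(\bar x)|\le3\|x-\bar x\|$. The inliers thus contribute at least $\gamma\mathcal P\sum s_jc_j-3\nu$.

The singular values of $\Gamma$ are $s_jc_j$, so the outliers contribute at least $-\mathcal A\sum s_jc_j$. Since $\sum s_jc_j\ge\gamma e(V)$, inequality (8) follows.

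**Controlling the noise.** Let $e_k=e(V_k)$ and $\Xi=C\sigma^2(Dr+\Lambda)$. Put $\xi_k=\langle B_k,\Gamma(V_k)\rangle/e_k$, with $\xi_k=0$ if $e_k=0$. Given the past, $\xi_k$ is a centered Gaussian with variance at most $\sigma^2$.

Use a chi-squared tail bound and the exponential supermartingale with parameter $S/(2\sigma^2)$. A union bound shows that, with probability at least $1-\delta$, for all $k<k'\le T$,

$$\|\nabla F(V_k)+B_k\|_F^2\le\Xi,\qquad -\sum_{j=k}^{k'-1}\xi_j\le\frac S4(k'-k)+\frac\Xi S. \tag{9}$$

We work on this event. The hypothesis on $\tau/\lambda$ ensures that $\eta_k\sqrt\Xi\le1/2$.

The map $Y\mapsto\operatorname{tr}(P_\star Y(Y^\top Y)^{-1}Y^\top)$ has second derivative bounded by an absolute constant within Frobenius distance $1/2$ of an orthonormal frame. The projection $Y(Y^\top Y)^{-1}Y^\top$ is also $C$-Lipschitz there. Hence

$$e_{k+1}^2\le e_k^2-2\eta_k\langle\nabla F(V_k)+B_k,\Gamma(V_k)\rangle+C\eta_k^2\Xi,\qquad e_{k+1}\le e_k+C\eta_k\sqrt\Xi.$$

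Use (8) and $e_{k+1}\le e_k+(e_{k+1}^2-e_k^2)/(2e_k)$. For a suitable absolute constant $C'$,

$$\max\{12\nu/S,\ C'\eta_k\Xi/S\}\le e_k\le\Delta\quad\Longrightarrow\quad e_{k+1}\le e_k-\eta_k(S/2+\xi_k).$$

**Summing over a stage.** Let $ln\le k\le(l+1)n$, and suppose that all earlier errors are at most $\Delta$. Sum the last inequality from the start of the stage, or from just after the last time that the error was below the threshold on its left side. By (9),

$$e_k\le\max\Big\{e_{ln}-\frac{S\eta_{ln}}4(k-ln),\ \frac{12\nu}S\Big\}+\frac{C\eta_{ln}\Xi}{S}. \tag{10}$$

Since $\eta_{ln}\sigma^2=h_{l+1}\lambda/\tau$, the last term is at most $Sh_{l+1}/8$.

We have $Sh_0=2\Delta$. By (4) and induction, all errors are at most $\Delta/2+\sum_{l\ge1}Sh_l/8\le3\Delta/4$. So (10) always applies.

Initially $e_0\le Sh_0/4$. By (10), the bound $e_{ln}\le Sh_l/4$ propagates for as long as $Sh_l/8\ge12\nu/S$. If this continues through $l=R$, then $e_T\le\Delta\lambda^{-R}/2$. Otherwise, let $l^*\ge1$ be the first index at which it fails. Then (10) gives

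$$e_T\le\frac{12\nu}S+\sum_{l\ge l^*}\frac{Sh_l}8\le\frac{36\nu}S.\qquad∎$$

### B.3 Proof of Corollary 1

The schedule is admissible, and $\eta\le1$. Since $T=Rd^2m^5$, we have $\Lambda\le C(t+\log C_1)$. For a large enough absolute constant $C_1$, the value $\tau/\lambda=m$ therefore meets the hypothesis of Theorem 3. Also $\lambda^{-R}\le\alpha$, which gives the error bound.

Finally, $\mu=2dm^2/N$. So the quantity (3) is at most $Cd^{3/2}t^{9/2}/(S^4N)\le\epsilon$, and Theorem 2 applies. ∎

### B.4 Proof of Theorem 4

Rotate $\mathcal X$ in a plane spanned by one vector in $L_0$ and one orthogonal to $L_0$. Use the angles $0,3\alpha,6\alpha,\dots$ that do not exceed $\Delta/2$. This gives $M\ge\Delta/(6\alpha)$ datasets. Their subspaces are within $\Delta/2$ of $L_0$ and more than $2\alpha$ from one another. The output therefore identifies the dataset with probability at least $1/2$.

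A $\rho$-zCDP algorithm satisfies $k^2\rho$-zCDP for datasets that differ in $k$ points [7]. So any two of the output laws have relative entropy at most $N^2\rho$. Fano's inequality gives

$$\tfrac12\log M\le N^2\rho+\log2,$$

which is the claim. ∎
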